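# Near-Optimal Online Robust Preference Elicitation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender asks $K$ pairwise comparisons, one at a time, and then makes the recommendation with the best worst-case performance. The user has an unknown linear utility over $J$ attributes and may answer inconsistently, provided the total utility forgone is at most $\Gamma$. Vayanos et al. (2020) formulated query selection as a multi-stage robust optimization problem and treated it with a look-ahead rule that has no approximation guarantee. We give deterministic polynomial-time policies that compete with the optimal policy on every instance.

Let $D$ be the largest cost of one wrong answer, and allow lotteries as recommendations. For arbitrary query sets, recommendation sets, and polyhedral priors, we attain the optimal worst-case regret within a factor $1+\delta$ using $\tilde O(K(1+JD/\Gamma)/\delta)$ queries. If the prior contains the origin, $K$ queries give a factor that tends to $2$ as $\Gamma$ outgrows $JD$, up to logarithms. If, in addition, recommendable items can be queried, we determine the asymptotic value of the problem and attain it. These guarantees hold even against a recommender that knows the user's utility and only has to certify its choice. The exact problem is PSPACE-complete. Unless NP = PSPACE, the factor $1+JD/\Gamma$ is essentially optimal for $\Gamma\ge D$, and lotteries cannot be dropped in general.

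## 1. Introduction

Public agencies increasingly choose among algorithmic policies, for instance to allocate housing or donor organs. Such a choice trades off efficiency, several notions of fairness, and simplicity. Officials can rarely state weights for these attributes, but they can say which of two policies they prefer. Their answers need not be consistent, and the final recommendation must be defensible all the same.

Vayanos et al. (2020) proposed a model for this task. Utilities are linear and lie in a known polyhedron. A wrong answer costs the utility difference between the two items, and these costs add up to at most a budget $\Gamma$. Queries are chosen to optimize the worst-case utility or regret of the final recommendation. For the *offline* problem, where all queries are fixed in advance, they gave exact mixed-binary formulations. For the *online* problem, where queries adapt to earlier answers, they select each query as if it were the last.

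Our objective is to solve the online problem with a guarantee relative to the best policy for the instance at hand. There are two obstacles. The problem is a game with $2K+2$ alternating moves. Moreover, a single answer often leaves the worst-case regret unchanged, so the objective says little about which query to ask.

We show that both obstacles can be overcome. For a distribution over utilities, the *dilemma* of a query is the expected cost of its less costly answer. Unless the distribution already admits a near-optimal recommendation, some query must have a large dilemma. Our policy derives a distribution from a smoothed version of the worst-case regret and asks the query with the largest dilemma.

For regret with lotteries, this gives three results.

1. **Every instance.** We come within a factor $1+\delta$ of the optimal $K$-query regret using $\tilde O(K(1+JD/\Gamma)/\delta)$ queries (Theorem 3(a)). For fixed $\delta$, the overhead is polylogarithmic once the budget can pay for $J$ of the worst mistakes.
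2. **The same number of queries.** If the prior contains the origin, as the standard prior $[-1,1]^J$ does, the approximation factor tends to $2$ as $\Gamma/(JD)$ outgrows a logarithm (Theorem 3(b)).
3. **The asymptotic value.** If recommendable items can also be queried, the optimal regret is $(\kappa+o(1))\Gamma/K$, where $\kappa$ is a single-stage quantity, and our policy attains it (Theorem 4). This covers the calibration $\Gamma\propto\sqrt K$ of Vayanos et al.

Hardness results explain the form of these guarantees (Theorems 1 and 2). A short tournament replaces the lottery by a single item whenever recommendable items can be queried (Lemma 1).

The paper contributes to two literatures. For preference elicitation, it gives what is, to our knowledge, the first approximation guarantee for this online problem. For robust optimization, it exhibits a PSPACE-complete problem with endogenous information that becomes approximable as the uncertainty budget grows.

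**Notation.** We write $z_+=\max\{z,0\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_i$ for a unit vector. Distributions have finite support. The symbol $O$ hides absolute constants, and $\tilde O$ also hides logarithms.

**Structure of the Paper.** Section 2 reviews related work and Section 3 states the model. Sections 4 and 5 treat the max-min utility and min-max regret criteria. Section 6 concludes. All proofs are in the E-Companion.

## 2. Review of Related Work

Our work draws on preference elicitation, robust optimization, and online learning.

**Conjoint Analysis and Preference Elicitation in AI.** Polyhedral, ellipsoidal, and regret-based methods select queries myopically (Toubia et al. 2004, Boutilier et al. 2006, Sauré and Vielma 2019). Query bounds in terms of dimension and accuracy are known for synthetic items (Ge et al. 2024, Zilberstein et al. 2026) and for exact answers about feasible items (Kane et al. 2017, Cohen-Addad et al. 2025). These bounds do not compare a policy with the best policy for given query and recommendation sets.

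**Robust Optimization with Decision-Dependent Information Discovery.** Vayanos, Georghiou, and Yu (2020) develop $K$-adaptability approximations. Chen et al. (2026) prove hardness for a model with one observation stage. Multi-stage adjustable problems are often PSPACE-complete (Grüne et al. 2026), as is a stochastic query selection problem of Conitzer and Sandholm (2003). Our reductions adapt the pointer encoding used by Atserias and Müller (2020).

**Search with Errors.** Paes Leme et al. (2022) obtain regret $O(C+d\log T)$ for contextual search under a budget $C$ on the total size of corruptions. Their error model is close to ours, but the learner does not choose the direction of a query, and the bound is not instance-specific. Our tournament is a weighted variant of those of Beygelzimer et al. (2009). It uses Carathéodory's theorem as in Hanasusanto et al. (2015) and Buchheim and Kurtz (2017).

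**Certificates and Exploration.** Hegedüs (1995) showed that learning costs at most a logarithm of the number of hypotheses times as much as certifying. The decision-estimation bounds of Foster et al. (2021) and Chen and Rakhlin (2025) leave a similar factor. Here that factor would be of order $J$. We show that it disappears as the budget grows, and that the policy can be computed efficiently.

**Online Learning.** We borrow exponential weights (Littlestone and Warmuth 1994), quadratic surrogates with a log-determinant analysis (Cesa-Bianchi et al. 2005, Hazan et al. 2007), and the use of learners to solve an exploration game (Degenne et al. 2019). The passage from a stationary adversary to an adaptive one is in the spirit of Blackwell (1956).

## 3. Model

### 3.1. Items, Query and Recommendation Sets, and Preferences

Items are rational vectors in $\mathbb R^J$. The *query set* $\mathcal Q$ has $I$ items and the *recommendation set* $\mathcal R$ has $N$ items. Both are listed explicitly, and they need not be related. The utility of item $x$ is $u^\top x$. The unknown vector $u$ lies in the *prior* $\mathcal U^0$, a bounded, full-dimensional polyhedron given by rational inequalities.

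### 3.2. Elicitation through Comparison Queries

A query presents two items of $\mathcal Q$, and the user chooses one. Queries may be repeated. We record a response as the vector
$$a=(\text{rejected item})-(\text{chosen item}),$$
and write $\mathcal A$ for the set of all such vectors. Responses $a_1,\dots,a_k$ determine a total inconsistency and an uncertainty set:
$$L(u)=\sum_{t=1}^k(u^\top a_t)_+,\qquad \mathcal U_\Gamma(a_1,\dots,a_k)=\{u\in\mathcal U^0: L(u)\le\Gamma\}.$$
This is the set in Lemma 1 of Vayanos et al. (2020), with its error variables eliminated. The user may give any responses that keep it nonempty.

A query is *informative* if $u^\top a$ takes both positive and negative values on $\mathcal U^0$. Every other query has an answer that costs nothing for any $u$. Let $\mathcal A_+$ collect the responses to informative queries. We assume $\mathcal A_+\neq\emptyset$ and define
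$$D=\max\{|u^\top a|:u\in\mathcal U^0,\ a\in\mathcal A_+\}.$$

### 3.3. Robust Recommendations

The regret of $x$ under $u$ is $\operatorname{reg}(x,u)=\max_{r\in\mathcal R}u^\top(r-x)$. With $q_t$ denoting the $t$th query, the two online problems have values
$$V_{\rm u}(K,\Gamma)=\max_{q_1}\min_{a_1}\cdots\max_{q_K}\min_{a_K}\ \max_{x\in\mathcal R}\ \min_{u\in\mathcal U_\Gamma(a_1,\dots,a_K)}u^\top x,$$
$$V_{\rm r}(K,\Gamma)=\min_{q_1}\max_{a_1}\cdots\min_{q_K}\max_{a_K}\ \min_{x\in\mathcal R}\ \max_{u\in\mathcal U_\Gamma(a_1,\dots,a_K)}\operatorname{reg}(x,u).$$
We write $\overline V_{\rm r}(K,\Gamma)$ for the second value when $x$ ranges over $\operatorname{conv}\mathcal R$. Such a point is a *lottery*, and its regret is the expected regret of the item drawn. When the feasible decisions form a polytope with vertex set $\mathcal R$, a lottery is itself a feasible decision.

Let $\varepsilon_0=\overline V_{\rm r}(0,\Gamma)$ be the regret before any query, and assume $\varepsilon_0>0$. Given the responses, an optimal item or lottery can be found by linear programming. A policy is *polynomial* if it is deterministic and runs in time polynomial in the input length and the number of queries.

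## 4. Online Elicitation with the Max-Min Utility Decision Criterion

This section concerns single-item recommendations. Its results also apply to regret and are used in Section 5.

### 4.1. Complexity Analysis

A *budget rule* is a polynomially bounded map $J\mapsto\Gamma\in\{0,1,2,\dots\}$ computable in time polynomial in $J$. Numbers of queries are encoded in unary.

**Theorem 1.** *Comparing $V_{\rm u}$, $V_{\rm r}$, or $\overline V_{\rm r}$ with a threshold is in PSPACE. Fix $\gamma,\delta\in(0,1)$ and a budget rule. On instances with $D=1$, $0\in\mathcal U^0$, and $K'\ge J^{1-\gamma}K$, it is PSPACE-hard to distinguish between*

- *$V_{\rm u}(K,\Gamma)\ge-\delta$ and $V_{\rm r}(K,\Gamma)\le1+\delta$;*
- *$V_{\rm u}(K',\Gamma)\le-1$ and $V_{\rm r}(K',\Gamma)\ge2$.*

This also limits policies. Suppose a polynomial policy with $K'$ queries attained, in the first case, a value that is impossible in the second. A response sequence on which it fails would then certify the second case, giving NP = PSPACE. Hence single-item recommendations are hard for general query sets, however large the budget.

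### 4.2. Querying the Recommendation Set

The situation improves when $\mathcal R\subseteq\mathcal Q$. Let $\ell_J=\lceil\log_2(J+1)\rceil$.

**Lemma 1.** *Let $\mathcal R\subseteq\mathcal Q$ and $K\ge J$. Given a lottery $\bar x$, a polynomial policy asks at most $K$ queries and returns $x\in\mathcal R$ such that*
$$u^\top(\bar x-x)\le\frac{2\ell_J\,L(u)}{K-J+1}\qquad\text{for all }u.$$

The full-information value is $V^\star=\min_{u\in\mathcal U^0}\max_{r\in\mathcal R}u^\top r$.

**Proposition 1.** *If $\mathcal R\subseteq\mathcal Q$ and $K\ge J$, a polynomial policy guarantees utility $V^\star-2\ell_J\Gamma/(K-J+1)$. No policy guarantees more than $V^\star$.*

## 5. Online Elicitation with the Min-Max Regret Decision Criterion

Lotteries make queries useless under max-min utility, by the minimax theorem. As Vayanos et al. (2020) note, that argument fails for regret. We now study $\overline V_{\rm r}$.

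### 5.1. Complexity Analysis

With lotteries, the hardness gap shrinks as the budget grows.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and a budget rule. On instances with $D=1$, $N=2$, $0\in\mathcal U^0$, $\varepsilon_0=1/2$, and $K'\ge J^{1-\gamma}K/(1+\Gamma)$, it is PSPACE-hard to distinguish between*
$$\overline V_{\rm r}(K,\Gamma)\le\frac12-\frac1{8(\log_2J+3)}\qquad\text{and}\qquad\overline V_{\rm r}(K',\Gamma)=\frac12.$$

As in Section 4.1, no polynomial policy closes this gap unless NP = PSPACE. We now construct policies that match this limit. From here on, $\Gamma>0$.

### 5.2. A Certification Bound

Imagine a recommender who knows the utility $\bar u$ of a perfectly consistent user. It only has to produce $K$ responses that justify its recommendation to an auditor who allows a budget $\Gamma$. Its worst-case value is
$$C(K,\Gamma)=\max_{\bar u\in\mathcal U^0}\ \ \min_{\substack{a_1,\dots,a_K\in\mathcal A\\ \bar u^\top a_t\le0\ \forall t}}\ \ \min_{x\in\operatorname{conv}\mathcal R}\ \ \max_{u\in\mathcal U_\Gamma(a_1,\dots,a_K)}\operatorname{reg}(x,u).$$
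This recommender can imitate any online policy, so $C\le\overline V_{\rm r}\le V_{\rm r}$. We compete with the smallest value, $C$.

For a distribution $\nu$ on $\mathcal U^0$, define the *Bayes regret* and the *largest dilemma* by
$$\beta(\nu)=\min_{x\in\operatorname{conv}\mathcal R}\mathbb E_\nu\operatorname{reg}(x,u),\qquad \Delta(\nu)=\max_{a\in\mathcal A}\min\big\{\mathbb E_\nu(u^\top a)_+,\ \mathbb E_\nu(-u^\top a)_+\big\}.$$
An informative query always attains $\Delta(\nu)$, so $\Delta(\nu)\le D$. The next lemma is all that we need to know about the optimal policy.

**Lemma 2.** *Write $C=C(K,\Gamma)$.*

*(a) Suppose some lottery has regret at most $\bar\varepsilon$ throughout a convex set $\mathcal U\subseteq\mathcal U^0$. Then every $\nu$ on $\mathcal U$ satisfies*
$$\beta(\nu)\le C+2\bar\varepsilon K\Delta(\nu)/\Gamma.$$

*(b) If $0\in\mathcal U^0$, every $\nu$ on $\mathcal U^0$ satisfies*
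$$\beta(\nu)\le C\,\big(1+K\Delta(\nu)/\Gamma\big).$$

### 5.3. The Largest-Dilemma Policy

Divide all items and $\Gamma$ by $D$, so that $D=1$. Let $\omega$ be a rational bound on $\|u\|_2$ over $\mathcal U^0$, and set
$$M_0=\omega^{-2}\,\mathrm{Id}+I^{-2}\sum_{a\in\mathcal A_+}aa^\top .$$
Fix a polytope $\mathcal U\subseteq\mathcal U^0$ and a rate $\eta\in(0,1]$, and put $\eta'=\eta/(1+\eta)$.

Each item $r\in\mathcal R$ is a potential rival to our recommendation. It keeps a vector $b_r$ and a matrix $M_r$, which define a quadratic surrogate for $L$. We store the recommendation as a pair $(\lambda,y)$ representing the lottery $y/\lambda$. Define
$$G_r(\lambda,y)=\max_{u\in\mathcal U}\big\{u^\top(\lambda r-y)-b_r^\top u-u^\top M_ru\big\}-3\ln\frac{\det M_r}{\det M_0},$$
$$\Phi(\lambda,y)=\ln\sum_{r\in\mathcal R}\exp G_r(\lambda,y).$$
The unique maximizer $u_r$ is the utility that best supports rival $r$, after a penalty for disagreeing with the responses. Let $\nu(\lambda,y)$ give weight $p_r=\exp(G_r-\Phi)$ to $u_r$.

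**Algorithm 1.** *Inputs:* $\mathcal U$, $\eta$, a horizon $T$, a step $\alpha>0$, and an allowance $\rho\in[0,\infty]$.

Initialize $\lambda=0$, $y=0$, $b_r=0$, and $M_r=M_0$. Repeat the following $T$ times.

1. Find $x\in\operatorname{conv}\mathcal R$ minimizing $\Phi(\lambda+\alpha,y+\alpha x)$. Let $\nu$ and $(u_r)$ be the distribution and maximizers at that point.
2. If $\alpha\beta(\nu)-\eta'\Delta(\nu)>\rho$, divide $\alpha$ by $1+\eta$ and return to Step 1.
3. Set $(\lambda,y)\leftarrow(\lambda+\alpha,y+\alpha x)$. Ask an informative query attaining $\Delta(\nu)$, and let $a$ be the response.
4. For each $r$ with $u_r^\top a>0$, set $b_r\leftarrow b_r+\eta a$ and $M_r\leftarrow M_r+\eta^2aa^\top$.

*Output:* the lottery $y/\lambda$.

The cost of learning is the additive term
$$H_T=5+\ln N+3J\ln(1+TI^2).$$

**Proposition 2.** *Let $\theta\ge0$ and $\alpha^\star>0$ satisfy*
$$\beta(\nu)\le\theta+\eta'\Delta(\nu)/\alpha^\star\qquad\text{for all }\nu\text{ on }\mathcal U.\tag{1}$$
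*Then, for all responses and all $u\in\mathcal U$,*
$$\operatorname{reg}(y/\lambda,u)\le c\left[\theta+\frac{\eta(1+\eta)L(u)+H_T}{\alpha^\star T}\right].\tag{2}$$
*Here $c=1$ if Algorithm 1 starts with $\alpha=\alpha^\star$ and $\rho=\infty$, and $c=1+\eta$ if it starts with $\alpha\ge\alpha^\star$ and $\rho=\alpha^\star\theta$. The algorithm can be implemented in time polynomial in its input length, $T$, and the number of reductions in Step 2.*

The second mode needs only the product $\alpha^\star\theta$ and an upper bound on $\alpha^\star$. This lets us compete with $C$ without computing it.

### 5.4. Performance

The following is our main result. We state it in the original units.

**Theorem 3.** *Let $K\ge1$ and $\Gamma>0$.*

*(a) Let $\delta\in(0,1]$ and $h=\ln\big(2IJKN(1+D/\Gamma)/\delta\big)$. There is a polynomial policy such that, for every $\varepsilon>0$ with $C(K,\Gamma)\le\varepsilon\le\varepsilon_0$, its lottery has worst-case regret at most $(1+\delta)\varepsilon$ after*
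$$O\!\left(K\Big(1+\frac{JDh}{\Gamma}\Big)\Big(\frac1\delta+\ln\frac{\varepsilon_0}{\varepsilon}\Big)\right)$$
*queries. The policy does not need to know $\varepsilon$.*

*(b) Let $0\in\mathcal U^0$ and $\xi=DH_K/\Gamma$. A polynomial policy asks $K$ queries and returns a lottery with worst-case regret at most*
$$\big(2+O(\sqrt\xi+\xi)\big)\,C(K,\Gamma).$$

For $\Gamma\ge D$, Theorem 2 shows that the factor $1+JD/\Gamma$ in part (a) is optimal up to $J^\gamma$, for every $\gamma>0$, unless NP = PSPACE. Theorem 1 shows that part (a) needs lotteries for general query sets. If $\mathcal R\subseteq\mathcal Q$, Lemma 1 yields a single item with regret $(1+2\delta)\varepsilon$ after $J+O(\ell_J\Gamma/(\delta\varepsilon))$ further queries.

Part (b) gives $C\le\overline V_{\rm r}\le(2+o(1))C$ as $\xi\to0$. Thus learning from an inconsistent user is nearly as effective as certifying for a known, consistent one. Some gap between the two values is unavoidable.

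**Example 1.** Let $\mathcal Q=\mathcal R=\{0,1\}$ and $\mathcal U^0=[-1,1]$. If item $1$ is chosen $k$ times, the uncertainty set is $[-s,t]$, with $1/s=\max\{1,k/\Gamma\}$ and $1/t=\max\{1,(K-k)/\Gamma\}$. The best lottery has regret $(1/s+1/t)^{-1}$. For even $K\ge2\Gamma$, this gives $\overline V_{\rm r}=\Gamma/K$ and $C=\Gamma/(K+\Gamma)$. The ratio is $3/2$ when $K=2\Gamma$.

In the example the gap vanishes as $\Gamma/K\to0$. The next theorem extends this to all instances with $0\in\mathcal U^0$ and $\mathcal R\subseteq\mathcal Q$. Define
$$\kappa=\sup\{\beta(\nu)/\Delta(\nu):\nu\text{ on }\mathcal U^0,\ \Delta(\nu)>0\}.$$

**Theorem 4.** *Fix an instance with $0\in\mathcal U^0$ and $\mathcal R\subseteq\mathcal Q$. Let $K\to\infty$ with $\Gamma/K\to0$ and $\Gamma/\ln K\to\infty$.*

*(a) We have $0<\kappa\le N$. Both $C$ and $\overline V_{\rm r}$ equal $(\kappa+o(1))\Gamma/K$, and a polynomial policy attains this regret with $K$ queries.*

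*(b) Suppose also that $\mathcal Q=\mathcal R$ affinely spans $\mathbb R^J$ and that $0$ is interior to $\mathcal U^0$. Then $\kappa\ge\sqrt J$. A polynomial policy asks $K$ queries and recommends a single item with worst-case regret at most*
$$\big(1+2\ell_J/\sqrt J+o(1)\big)\,V_{\rm r}(K,\Gamma).$$

Part (b) addresses the original problem of Vayanos et al., with their box prior and their budget $\Gamma\propto\sqrt K$. It uses neither lotteries nor extra queries.

### 5.5. Other Types of Queries

Suppose we are given a finite list of queries, each with finitely many responses. Response $s$ adds to $L$ the cost
$$\ell_s(u)=\max_{a\in\mathcal A_s}(u^\top a)_+,$$
where $\mathcal A_s$ is a listed finite set. This covers choices from larger menus and statements of indifference. Let $\mathcal A_+=\bigcup_s\mathcal A_s$, define $D$ as before, and let $I^2$ bound $|\mathcal A_+|$.

**Proposition 3.** *Theorem 3(a) holds in this model with $\overline V_{\rm r}$ in place of $C$.*

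## 6. Conclusion

Online robust preference elicitation is PSPACE-complete. With lotteries, it can nevertheless be approximated on every instance, and for $\Gamma\ge D$ we determined the necessary query overhead up to a factor $J^{\gamma}$. The guarantees are strongest for large budgets. They are not numerically informative for a survey of ten questions, and we have not tested the policy empirically. It remains open whether the factor $\ln(\varepsilon_0/\varepsilon)$ is needed, and what the best overhead is when $\Gamma\ll D$.

# E-Companion

## EC.1. Proofs of Statements in Section 4

Both hardness proofs use the following auxiliary construction, for which we claim no novelty. A *term* is a set of Boolean literals on distinct variables. It is *exposed* once all its literals have been read and found true.

We reduce from deciding $\exists y_1\forall z_1\cdots\exists y_m\forall z_m\,\varphi$, with $\varphi$ in 3-DNF. This problem is PSPACE-complete (Stockmeyer and Meyer 1973).

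**Lemma EC.1.** *Fix $\gamma\in(0,1)$ and $c\ge1$. From such a formula one can compute in polynomial time a family of terms on $n$ variables, each of size at most $\log_2n+3$, and integers $d$ and $P\ge c\,d\,(2n+2)^{1-\gamma}$, such that:*

*(i) If the formula is true, an adaptive reader can always expose a term within $d$ reads.*

*(ii) If it is false, an adversary can assign values as they are read so that no term is exposed within $P$ reads.*

*Proof.* Let $2P=2^p$. Create one *root* record in layer $0$ and $2P$ records in each layer $1,\dots,m$. A record in layer $k$ has a flag bit and $2k$ bits describing a partial play $(y_1,z_1,\dots,y_k,z_k)$. If $k<m$, it also has two $p$-bit pointers into layer $k+1$, one for each value of $y_{k+1}$. All these bits are the variables. The terms describe three kinds of defect:

1. The root has flag $0$.
2. A record $v$ in layer $k$ has flag $1$, its pointer for value $j$ names a given record $v'$, and one specified violation occurs. The possible violations are that $v'$ has flag $0$, that $v'$ has $y_{k+1}\ne j$, or that a given bit among the first $2k$ play bits takes given, different values in $v$ and $v'$.
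3. A record in layer $m$ has flag $1$ and its play satisfies a given conjunction of $\varphi$.

Each term has at most $p+3\le\log_2n+3$ literals. Put $d=(m+1)(1+2m+2p)$. Since $n\le2Pd$, the required inequality holds for some $P$ polynomial in $m$.

For (i), read the root. Follow the pointer selected by a winning existential strategy, read the record it names, and continue. Either a defect of kind 1 or 2 appears, or layer $m$ is reached with a play satisfying $\varphi$.

For (ii), fix a winning universal strategy. Initially the root is *reserved* with the empty play, and all other records are *untouched*. When a variable of a record is first read, fix all bits of that record as follows.

- If it is untouched, set all its bits to $0$.
- If it is reserved, give it flag $1$ and its reserved play. Unless it is in layer $m$, point to two untouched records in the next layer. Reserve them with the two extensions prescribed by the universal strategy.

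A read uses at most two untouched records in any layer, so this is possible for $P$ reads. Every flagged record follows the universal strategy and points to correct extensions. Hence no defect is exposed. ∎

**Proof of Theorem 1.** For membership, traverse the game tree depth first and solve linear programs at its leaves.

For hardness, apply Lemma EC.1 with $c=4/\delta$. Use one attribute for each literal $l$ and an extra attribute $0$, so that $J=2n+1$. Let $\mathcal U^0=\{u\ge0:\mathbf 1^\top u\le1\}$.

For each literal $l$ of the $j$th variable, put $j\mathbf 1+\mathbf e_l$ in $\mathcal Q$. Between items with different $j$, choosing the larger $j$ never costs anything. So there is one informative query per variable, and $D=1$. The set $\mathcal R$ consists of the items
$$x_S=\sum_{l\in S}(\mathbf e_l-\mathbf e_{\neg l})\quad\text{for each term }S,\qquad\text{and}\qquad \hat x=\sum_l\mathbf e_l-2\mathbf e_0 .$$
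No item of $\mathcal R$ has utility above $1$ on $\mathcal U^0$.

Suppose the formula is true. Let $k=\lceil(\Gamma+1)/\delta\rceil$ and $K=2kd$. Read a variable by asking its query $2k-1$ times and declaring the majority literal true. Some term $S$ is exposed, and then
$$L(u)\ge k\sum_{l\in S}(u_{\neg l}-u_l)_+\ge-k\,u^\top x_S.$$
On the uncertainty set, $x_S$ thus has utility at least $-\delta$ and regret at most $1+\delta$.

Suppose the formula is false. Let $K'=(\Gamma+1)P$, so that $K'/K\ge\delta P/(4d)\ge J^{1-\gamma}$. Answer uninformative queries at no cost. Answer the first $\Gamma$ occurrences of each informative query arbitrarily. At the next occurrence, obtain the variable's value from the adversary in (ii), and choose the true literal from then on. At most $P$ variables are read.

Each term $S$ then contains a literal $l$ that was chosen at most $\Gamma$ times. The vector $\mathbf e_{\neg l}$ remains in the uncertainty set. Under it, $x_S$ has utility $-1$ and $\hat x$ has utility $1$. The vector $\mathbf e_0$ also remains, and under it $\hat x$ has utility $-2$ and regret $2$. Every item therefore has worst-case utility at most $-1$ and worst-case regret at least $2$. ∎

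**Proof of Lemma 1.** By linear programming, write $\bar x$ as a convex combination of at most $J+1$ items, with positive weights. Place them at the leaves of a binary tree of depth at most $\ell_J$, with at most $J$ internal nodes. Let $w_v$ be the total weight below node $v$, and put $\mu=(K-J+1)/(2\ell_J)$.

At each internal node $v$, compare the winners of its two children $2\lceil\mu w_v\rceil-1$ times. The majority choice wins and inherits the weight $w_v$. The count at $v$ is less than $2\mu w_v+1$, and the weights of the internal nodes sum to at most $\ell_J$. So the total count is less than $2\mu\ell_J+J=K+1$.

Fix $u$, and let $g_v=(u^\top(\text{loser}-\text{winner}))_+$. Moving the loser's weight to the winner lowers expected utility by at most $w_vg_v$. The responses at $v$ add at least $\mu w_vg_v$ to $L(u)$. Summing over $v$ gives $u^\top(\bar x-x)\le L(u)/\mu$. ∎

**Proof of Proposition 1.** By linear programming duality, one can compute a lottery with utility at least $V^\star$ throughout $\mathcal U^0$. Apply Lemma 1 to it. Conversely, a user can answer consistently with a minimizer in the definition of $V^\star$, which keeps that minimizer in the uncertainty set. ∎

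## EC.2. Proofs of Statements in Section 5

**Proof of Theorem 2.** Apply Lemma EC.1 with $c=8$, and let $W=\lfloor\log_2n\rfloor+3$. Let $\mathcal S$ consist of all terms and all pairs $\{l,\neg l\}$. Use one attribute per literal and two more, indexed $0$ and $*$, so that $J=2n+2$. Define $\mathcal U^0$ by $|u_l|\le u_*$, $|u_0|\le u_*\le1$, and
$$\sum_{l\in S}u_l\le Wu_0+(W-1)u_*\quad\text{for all }S\in\mathcal S,\tag{EC.1}$$
$$u_l+u_{\neg l}\ge Wu_0-(W-1)u_*\quad\text{for all }l.\tag{EC.2}$$
This set contains $0$, and $\mathbf e_*/2$ is an interior point.

Let $\mathcal R=\{0,\mathbf e_0\}$. For the $j$th literal $l$, put $3j\mathbf e_*$ and $3j\mathbf e_*+\mathbf e_l$ in $\mathcal Q$. The informative queries ask for the sign of some $u_l$, and $D=1$. If $u_0$ ranges over $[-s,t]$ with $s,t>0$, the best lottery has regret $st/(s+t)$.

Suppose the formula is true. Let $k=2\Gamma+1$ and $K=4kd$. To read a variable, ask for the sign of each of its literals $2k-1$ times and take majorities. Stop if the two majorities agree. Otherwise declare the positive literal true.

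Within $K$ queries, either all literals of some $S\in\mathcal S$ have positive majorities, or both literals of some variable have negative majorities.

- In the first case, $\sum_{l\in S}u_l\ge-\Gamma/k\ge-1/2$ on the uncertainty set, so (EC.1) gives $u_0\ge-1+1/(2W)$.
- In the second case, $u_l+u_{\neg l}\le1/2$, so (EC.2) gives $u_0\le1-1/(2W)$.

The regret is therefore at most $(2W-1)/(4W-1)\le1/2-1/(8W)$.

Suppose the formula is false. Let $K'=P$, so that $K'/K\ge J^{1-\gamma}/(1+\Gamma)$. Answer uninformative queries at no cost. Answer "positive" for $l$ exactly when the adversary in (ii) makes $l$ true. After $K'$ queries, define two vectors with $u_*=1$:

- $u^-$ has $u_0=-1$, with $u_l=0$ if $l$ was read as true and $u_l=-1$ otherwise;
- $u^+$ has $u_0=1$, with $u_l=0$ if $l$ was read as false and $u_l=1$ otherwise.

Both have $L=0$. Every $S\in\mathcal S$ contains a literal not read as true, so $u^-$ satisfies (EC.1). Every pair contains a literal not read as false, so $u^+$ satisfies (EC.2). The remaining constraints follow from $|S|\le W$ and $W\ge2$. Thus $u_0$ still ranges over $[-1,1]$, and the regret is $1/2$. The same vectors with nothing read show that $\varepsilon_0=1/2$ for every formula. ∎

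**Proof of Lemma 2.** Let $\bar u=\mathbb E_\nu u$. By the definition of $C$, there are responses $a_1,\dots,a_K$ with $\bar u^\top a_t\le0$ and a lottery $x^\circ$ such that
$$u\in\mathcal U^0,\ L(u)\le\Gamma\quad\Longrightarrow\quad\operatorname{reg}(x^\circ,u)\le C.\tag{EC.3}$$
We have $\mathbb E_\nu(u^\top a_t)_+-\mathbb E_\nu(-u^\top a_t)_+=\bar u^\top a_t\le0$. So each $a_t$ is the less costly answer to its query, and
$$\mathbb E_\nu L(u)\le K\Delta(\nu).\tag{EC.4}$$

(a) Let $x$ have regret at most $\bar\varepsilon$ on $\mathcal U$. If $\bar\varepsilon\le C$, then $\beta(\nu)\le C$ and we are done. Assume $\bar\varepsilon>C$.

Take $u\in\mathcal U$ with $t=L(u)/\Gamma>1$, and put $u'=\bar u+(u-\bar u)/t$. Since $L$ is convex and $L(\bar u)=0$, (EC.3) applies to $u'$. Because $u=tu'-(t-1)\bar u$ and $\bar u\in\mathcal U$,
$$u^\top(x-x^\circ)=t\,u'^\top(x-x^\circ)+(t-1)\,\bar u^\top(x^\circ-x)\le tC+(t-1)\bar\varepsilon .$$
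Adding $\operatorname{reg}(x,u)\le\bar\varepsilon$ gives $\operatorname{reg}(x^\circ,u)\le t(C+\bar\varepsilon)\le2t\bar\varepsilon$. Together with (EC.3), this shows that
$$\operatorname{reg}(x^\circ,u)\le C+2\bar\varepsilon L(u)/\Gamma\qquad\text{for all }u\in\mathcal U.$$
Take expectations and use (EC.4).

(b) For $u\in\mathcal U^0$, put $t=\max\{1,L(u)/\Gamma\}$. Then $u/t\in\mathcal U^0$. Both $L$ and regret are positively homogeneous in $u$, so (EC.3) gives $\operatorname{reg}(x^\circ,u)\le tC\le C(1+L(u)/\Gamma)$. Again use (EC.4). ∎

**Proof of Proposition 2.** We first assume exact computation and track $\Phi$, which starts at no more than $\ln N$.

*Step 3 raises $\Phi$ by at most $\alpha\beta(\nu)$.* Each $G_r$ is convex and differentiable, with gradient $(u_r^\top r,-u_r)$. Hence $\Phi$ is convex, with gradient $(\sum_rp_ru_r^\top r,-\bar u)$, where $\bar u=\sum_rp_ru_r$. The optimality condition in Step 1 says that $x$ maximizes $\bar u^\top x$ over $\operatorname{conv}\mathcal R$. Therefore $x$ attains $\beta(\nu)$. Using convexity and the gradient at the new point,
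$$\Phi(\lambda+\alpha,y+\alpha x)-\Phi(\lambda,y)\le\alpha\sum_rp_ru_r^\top(r-x)\le\alpha\,\mathbb E_\nu\operatorname{reg}(x,u)=\alpha\beta(\nu).$$

*Step 4 lowers each $G_r$ by at least $\eta(u_r^\top a)_+$.* There is nothing to prove unless $z=u_r^\top a\in(0,1]$. Let $\phi$ and $\phi'$ be the maximands in $G_r$ before and after the update. Let $M'=M_r+\eta^2aa^\top$ and $\tau=\eta^2a^\top M'^{-1}a$.

For $u=u_r+v\in\mathcal U$, optimality of $u_r$ gives $\phi(u)\le\phi(u_r)-v^\top M_rv$. Therefore
$$\begin{aligned}\phi'(u)&=\phi(u)-\eta(z+v^\top a)-\eta^2(z+v^\top a)^2\\&\le\phi(u_r)-\eta z-(1+2\eta z)\,\eta\,v^\top a-v^\top M'v\\&\le\phi(u_r)-\eta z+\tfrac14(1+2\eta z)^2\tau\\&\le\phi(u_r)-\eta z+3\tau .\end{aligned}$$
The third line maximizes over all $v\in\mathbb R^J$. Since $\det M_r=(1-\tau)\det M'$, we have $\tau\le\ln(\det M'/\det M_r)$. The determinant term in $G_r$ thus absorbs $3\tau$.

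*Step 4 lowers $\Phi$ by at least $\eta'\Delta(\nu)$.* For $z\in[0,1]$, convexity gives $\exp(-\eta z)\le1-(1-\exp(-\eta))z\le1-\eta'z$. The change in $\Phi$ is therefore at most
$$\ln\sum_rp_r\exp\big(-\eta(u_r^\top a)_+\big)\le-\eta'\,\mathbb E_\nu(u^\top a)_+\le-\eta'\Delta(\nu).$$
The last inequality holds for either response, by the choice of query.

*Summing over rounds.* Each round raises $\Phi$ by at most $\alpha\beta(\nu)-\eta'\Delta(\nu)\le\alpha^\star\theta$. This follows from (1) in the first mode and from the test in Step 2 in the second. By (1), that test never triggers a reduction when $\alpha\le\alpha^\star$. At the end, therefore,
$$\Phi\le\ln N+T\alpha^\star\theta,\qquad\lambda\ge T\alpha^\star/c.\tag{EC.5}$$

*Recovering the regret.* For $|z|\le1$ we have $\eta z+\eta^2z^2\le\eta(1+\eta)z_+$. Also $u^\top M_0u\le2$ on $\mathcal U^0$. Hence
$$b_r^\top u+u^\top M_ru\le2+\eta(1+\eta)L(u).$$
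Every $a\in\mathcal A_+$ satisfies $aa^\top\preceq I^2M_0$, so $M_r\preceq(1+TI^2)M_0$. Since $G_r\le\Phi$, all $r\in\mathcal R$ and $u\in\mathcal U$ satisfy
$$u^\top(\lambda r-y)\le\Phi+2+\eta(1+\eta)L(u)+3J\ln(1+TI^2).$$
Maximize over $r$, divide by $\lambda$, and apply (EC.5). This proves (2) with $H_T-3$ in place of $H_T$.

*Finite precision.* The spare $3$ pays for three errors of at most $1/T$ in each round:

- In Step 1, it suffices that $\alpha\max_{r\in\mathcal R}\bar u^\top(r-x)\le1/T$.
- In Step 2, we reduce only if the inequality truly holds, and may overlook an excess of at most $1/T$.
- In Step 3, the query's dilemma may fall short of $\Delta(\nu)$ by $1/T$.

Each $u_r$ solves a rational convex quadratic program, which can be done exactly in polynomial time (Kozlov et al. 1980). This remains true when $\mathcal U$ is described with auxiliary variables. So $\Phi$, its gradient, $\beta$, and $\Delta$ can be evaluated to any number of bits in polynomial time.

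Parametrize $x$ by its weights in the simplex. The ellipsoid method finds a $\zeta$-minimizer in Step 1 in time polynomial in the data and $\log(1/\zeta)$ (Grötschel et al. 1988). Since $M_r\succeq\omega^{-2}\mathrm{Id}$, the objective has a $B$-Lipschitz gradient for some $B$ of polynomial bit length. By the descent inequality, a $\zeta$-minimizer violates first-order optimality by at most $\max\{2\zeta,2\sqrt{B\zeta}\}$. Polynomially many bits therefore suffice. ∎

In the remaining proofs we normalize $D=1$.

**Proof of Theorem 3.** (a) We proceed in phases. Consider a phase with parameter $\tau\in(0,1)$. Let $\mathcal U$ be the current uncertainty set and $\bar\varepsilon$ its min-max regret over lotteries. If $\bar\varepsilon=0$, stop. Otherwise run Algorithm 1 afresh with
$$\eta=1,\qquad\alpha=\frac{\Gamma}{4\bar\varepsilon K},\qquad\rho=\infty,$$
and with $T$ the least power of two satisfying $T\ge4K(2+H_T/\Gamma)/\tau$. For $\tau\ge\delta/4$, this horizon is $O(K(1+Jh/\Gamma)/\tau)$.

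Lemma 2(a) gives (1) with $\theta=C$ and $\alpha^\star=\alpha$. Every $u$ in the new uncertainty set lies in $\mathcal U$ and has inconsistency at most $\Gamma$ during the phase. By Proposition 2, the new min-max regret $\bar\varepsilon'$ satisfies
$$\bar\varepsilon'\le C+\frac{4\bar\varepsilon K(2\Gamma+H_T)}{\Gamma T}\le C+\tau\bar\varepsilon.\tag{EC.6}$$

Run phases with $\tau=1/2$ until one ends with $\bar\varepsilon'>3\bar\varepsilon/4$. By (EC.6), $\bar\varepsilon<4C$ at that point. The min-max regret never increases, so one last phase with $\tau=\delta/4$ brings it to at most $(1+\delta)C$.

Finally, consider the first $\lceil\log_{4/3}(\varepsilon_0/\varepsilon)\rceil$ phases. Either one of them triggers the last phase, or together they reduce the regret to at most $\varepsilon$. Both cases give the stated number of queries.

(b) By the minimax theorem, some distribution on the vertices of $\mathcal U^0$ has $\beta(\nu)=\varepsilon_0$. Since $\Delta(\nu)\le1$, Lemma 2(b) yields
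$$\varepsilon_0/(1+K/\Gamma)\le C\le\varepsilon_0.$$
Choose $\eta$ to be the reciprocal of an integer, within a constant factor of $\min\{1,\sqrt\xi\}$. Run Algorithm 1 on $\mathcal U^0$ with
$$T=K,\qquad\rho=\eta'\Gamma/K,\qquad\alpha=\rho(1+K/\Gamma)/\varepsilon_0.$$
Lemma 2(b) gives (1) with $\theta=C$ and $\alpha^\star=\rho/C$, and we have $1\le\alpha/\alpha^\star\le1+K/\Gamma$. The second mode of Proposition 2 bounds the regret on the uncertainty set by
$$(1+\eta)\,C\left[1+(1+\eta)^2+\frac{(1+\eta)\xi}{\eta}\right]=\big(2+O(\sqrt\xi+\xi)\big)C.$$
The number of reductions is $O(1+\eta^{-1}\ln(1+K/\Gamma))$. This is $O(K)$ when $\xi\le1$, and $O(1+\ln(1+K/\Gamma))$ otherwise. ∎

**Proof of Theorem 4.** (a) Given $\nu$ with mean $\bar u$, let $x\in\mathcal R$ maximize $\bar u^\top x$. Each nonzero $r-x$ lies in $\mathcal A$ and has $\bar u^\top(r-x)\le0$, so it is the less costly answer to its query. Hence
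$$\beta(\nu)\le\sum_{r\in\mathcal R}\mathbb E_\nu\big(u^\top(r-x)\big)_+\le N\Delta(\nu).$$
Thus $\kappa\le N$, and $\beta\le\kappa\Delta$ holds even when $\Delta=0$. A distribution with $\beta=\varepsilon_0$ shows that $\kappa\ge\varepsilon_0$.

For each fixed $\nu$, Lemma 2(b) gives $CK/\Gamma\ge\beta(\nu)/(\Gamma/K+\Delta(\nu))$. Therefore $\liminf CK/\Gamma\ge\kappa$.

For the upper bound, take $\eta$ as in the proof of Theorem 3(b). Then $\eta\to0$ and $H_K/\eta=o(\Gamma)$. Run Algorithm 1 on $\mathcal U^0$ with $T=K$, $\rho=0$, and $\alpha=\eta'/\varepsilon_0$. Condition (1) holds with $\theta=0$ and $\alpha^\star=\eta'/\kappa\le\alpha$. Proposition 2 gives
$$\operatorname{reg}(y/\lambda,u)\le\frac{(1+\eta)^2\kappa}{K}\left[(1+\eta)L(u)+\frac{H_K}{\eta}\right].\tag{EC.7}$$
For $L(u)\le\Gamma$, this is at most $(\kappa+o(1))\Gamma/K$. The number of reductions is $O(1+\eta^{-1}\ln(N/\varepsilon_0))$, which is polynomial.

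(b) The function $\|u\|=\max_{a\in\mathcal A}u^\top a$ is a norm. Change coordinates for utilities, and dually for items, so that the largest-volume ellipsoid inside its unit ball is the Euclidean ball. Then $\|a\|_2\le1$ for all $a\in\mathcal A$. John's theorem (John 1948) provides vectors $v_i$ with $\|v_i\|=\|v_i\|_2=1$ and probabilities $\pi_i$ with $\sum_i\pi_iv_iv_i^\top=\mathrm{Id}/J$.

Give each of $\pm v_i$ probability $\pi_i/2$. The mean is zero, and
$$\max_{r\in\mathcal R}v_i^\top r+\max_{r\in\mathcal R}(-v_i)^\top r=\|v_i\|=1,$$
so $\beta=1/2$. By symmetry and Cauchy–Schwarz, $\Delta=\tfrac12\max_a\mathbb E|u^\top a|\le1/(2\sqrt J)$. Scaling this distribution into $\mathcal U^0$ preserves $\beta/\Delta$. Hence $\kappa\ge\sqrt J$.

Let $s=1+2\ell_J/\sqrt J$. Spend $\lfloor K/s\rfloor$ queries on the policy of part (a), and the rest on Lemma 1. Let $L_1$ and $L_2$ be the inconsistencies of the two stages, so that $L_1+L_2\le\Gamma$ on the uncertainty set. Since $1-1/s=2\ell_J/(s\sqrt J)$, inequality (EC.7) and Lemma 1 bound the regret of the final item by
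$$\frac{s\kappa L_1(u)+s\sqrt J\,L_2(u)+o(\Gamma)}{K}\le(s+o(1))\frac{\kappa\Gamma}{K}.$$
Part (a) and $\overline V_{\rm r}\le V_{\rm r}$ complete the proof. ∎

**Proof of Proposition 3.** Define $\Delta(\nu)=\max_q\min_s\mathbb E_\nu\ell_s(u)$, where $s$ ranges over the responses to query $q$. In Step 4, a rival with $\ell_s(u_r)>0$ updates with a vector $a\in\mathcal A_s$ attaining $\ell_s(u_r)$. Then $G_r$ falls by at least $\eta\ell_s(u_r)$, and $(u^\top a)_+\le\ell_s(u)$ for all $u$. The proof of Proposition 2 is otherwise unchanged.

It remains to replace Lemma 2(a) by
$$\beta(\nu)\le\overline V_{\rm r}+4\bar\varepsilon K\Delta(\nu)/\Gamma.\tag{EC.8}$$
Since $\beta(\nu)\le\bar\varepsilon$, we may assume that $K\Delta(\nu)\le\Gamma/2$ and $\bar\varepsilon>\overline V_{\rm r}$. Give the optimal policy, at each query, the response of least expected cost. Jensen's inequality gives $L(\bar u)\le\mathbb E_\nu L\le K\Delta(\nu)\le\Gamma/2$, so these responses are admissible.

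The resulting lottery $x^\circ$ satisfies (EC.3) with $\overline V_{\rm r}$ in place of $C$. For $L(u)>\Gamma$, take $t=2L(u)/\Gamma$ in the proof of Lemma 2(a). Then $L(u')\le L(\bar u)+L(u)/t\le\Gamma$, and the same calculation gives $\operatorname{reg}(x^\circ,u)\le2t\bar\varepsilon$. Taking expectations proves (EC.8). The proof of Theorem 3(a) now applies with $2K$ in place of $K$. ∎
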